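\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\LL}{\mathbb L^2}
\newcommand{\HH}{\mathbb H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\begin{document}
\title[Stackelberg--Nash control with a single leader]{Stackelberg--Nash null controllability with a single leader for stochastic parabolic equations with dynamic boundary conditions, under a covering condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study forward stochastic parabolic equations with dynamic boundary conditions, controlled by one leader and two Nash followers who all act in the bulk drift. The followers' observation regions meet a connected part of the leader's region, and they either coincide or have different closures in that part. For arbitrary bounded adapted coefficients, and for targets that decay fast enough at the final time, we prove that the leader can steer the state to zero if the three control regions cover the closed domain. When the observation regions coincide, we also assume that the followers' total response coefficient is $C^2$ outside the leader's region. No control acts in the diffusion. A localized version requires covering only a connected neighbourhood of the set where the coefficients are random or the noise intensity varies, provided this neighbourhood reaches the leader and includes every boundary component that the set touches. Conversely, null controllability fails for some coefficients if the control regions miss a ball. It also fails for constant coefficients with different bulk and surface noise intensities if the regions stay away from the boundary. The main tool is a Carleman estimate, obtained by reflection in time, in which the martingale term need not be observed.
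\end{abstract}
\maketitle

\section{Introduction}
A diffusion process is often operated by several agents whose aims do not agree. In the Stackelberg--Nash scheme, one agent, the leader, commits to a control. The others, the followers, then settle on a Nash equilibrium for their own tracking costs. The leader knows how they will react and wants to bring the state to rest.

For deterministic parabolic equations this problem was solved, under geometric conditions, in \cite{AFS,AFGS}; see \cite{BMO} for dynamic boundary conditions. Oukdach, Boulite, Elgrou and Maniar \cite{OBEM} treated stochastic equations with dynamic boundary conditions. Their theorem uses three leaders: a localized one in the drift, and two more in the diffusion terms, acting on the whole domain and on the whole boundary. They ask whether the first leader is enough, and they single out spatially independent coefficients as a first case. The same question is raised for Dirichlet conditions in \cite{OBEM2}, together with the case of distinct observation regions.

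Diffusion controls already appear in the theory without followers \cite{TZ,BBEM}. They can be avoided for spatially independent coefficients under Dirichlet conditions \cite{Lu}, and for analytic noise coefficients on the torus \cite{LW}; see also \cite{HP}. However, Huang and Liu \cite{HL} have shown that one localized drift control does not suffice in general, even for a smooth deterministic noise coefficient. Since the followers have always been treated as a perturbation, one would expect the hierarchical problem to inherit this obstruction.

We prove that the followers can remove it. If the control regions cover the domain in the sense of Definition \ref{df:cover}, and the observation regions satisfy (H1) or (H2) below, then one localized leader suffices for \emph{all} bounded adapted coefficients. The followers do not cooperate with the leader, they do not act on the boundary, and their controls may be arbitrarily expensive. We also localize the covering condition to the noisy part of the domain, and we show that it cannot be dropped.

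The reason is that followers anticipate. The leader's own action takes time to reach a distant point, and this is too slow to cancel new noise. A revision of the leader's \emph{future} plan, on the other hand, changes the followers' action at once throughout their regions. On the adjoint side this becomes an identity. If
\[
\phi_t+\Delta\phi=0,\qquad \psi_t-\Delta\psi=\phi,\qquad \psi(s)=0,
\]
then $2\psi_t-\phi$ solves the \emph{forward} heat equation and equals $\phi$ at time $s$. It therefore continues the reflected function $\phi(2s-t)$ across $t=s$. A Carleman estimate for the glued function has no boundary term at $t=s$. After a martingale decomposition, this boundary term is exactly the one that would have required controls in the diffusion.

The basic Carleman computation is that of \cite{FI,MMS}. The absorption of local terms follows \cite{dT}, and the use of several weights comes from \cite{AFGS}. Other ways of deriving stochastic estimates from deterministic ones appear in \cite{Liu,LW2}. Our negative result adapts the idea of \cite{HL}. To our knowledge, the reflection argument and the positive results are new.

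Section \ref{s2} states the results. Section \ref{s3} collects facts about the equations, and Section \ref{s4} describes the Nash equilibria. Section \ref{s5} contains the Carleman estimates. The theorems are proved in Section \ref{s6}, and Section \ref{s7} discusses their limits.

\section{Problem formulation and the main results}\label{s2}
Let $T>0$, and let $G\subset\mathbb R^N$, $N\ge2$, be a bounded connected open set with smooth boundary $\Gamma$. Let $G_0,G_1,G_2,G_{1,d},G_{2,d}$ be nonempty open subsets of $G$. Let $W$ be a real Brownian motion with its augmented natural filtration. The subscript $\mathcal F$ indicates spaces of adapted processes. Set
\[
\LL=L^2(G)\times L^2(\Gamma),\qquad \cH=L^2_{\mathcal F}(0,T;\LL),\qquad
\HH^k=\{(\xi,\xi_\Gamma)\in H^k(G)\times H^k(\Gamma):\xi_\Gamma=\xi|_\Gamma\}.
\]
The state $Y=(y,y_\Gamma)$ solves
\begin{equation}\label{state}
\begin{cases}
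dy-\Delta y\,dt=[a_1y+\chi_{G_0}u+\chi_1v_1+\chi_2v_2]\,dt+a_2y\,dW&\text{in }(0,T)\times G,\\
dy_\Gamma-\Delta_\Gamma y_\Gamma\,dt+\partial_\nu y\,dt=b_1y_\Gamma\,dt+b_2y_\Gamma\,dW&\text{on }(0,T)\times\Gamma,\\
y_\Gamma=y|_\Gamma,\qquad Y(0)=Y_0\in\LL .
\end{cases}
\end{equation}
Here $a_1,a_2\in L^\infty_{\mathcal F}(0,T;L^\infty(G))$ and $b_1,b_2\in L^\infty_{\mathcal F}(0,T;L^\infty(\Gamma))$. The profile $\chi_i\in L^\infty(G)$ vanishes outside $G_i$; the choice in \cite{OBEM} is $\chi_i=\chi_{G_i}$. The leader is $u\in L^2_{\mathcal F}(0,T;L^2(G_0))$, with cost $J(u)=\frac12\|u\|_\cH^2$. Follower $i$ chooses $v_i\in L^2_{\mathcal F}(0,T;L^2(G_i))$, with cost
\[
J_i(u,v_1,v_2)=\frac{\alpha_i}2\,\E\int_0^T\!\!\int_{G_{i,d}}|y-y_{i,d}|^2\,dx\,dt+\frac{\beta_i}2\,\E\int_0^T\!\!\int_{G_i}|v_i|^2\,dx\,dt,\qquad \alpha_i,\beta_i>0 .
\]
A pair $(v_1,v_2)$ is a \emph{Nash equilibrium associated with $u$} if each $v_i$ minimizes $J_i$ when the other two controls are fixed. We call $m_i=\alpha_i\chi_i^2/\beta_i$ the \emph{response coefficient} of follower $i$.

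For the positive results we assume that a connected open set $\mathcal O\subset G_0$ meets both $G_{1,d}$ and $G_{2,d}$, and that one of the following holds:
\[
\text{(H1)}\quad G_{1,d}=G_{2,d};\qquad\qquad \text{(H2)}\quad \mathcal O\cap\overline{G_{1,d}}\ne\mathcal O\cap\overline{G_{2,d}} .
\]
Condition (H1) is the hypothesis of \cite{OBEM}, and (H2) is a form of the hypothesis of \cite{AFGS}.

\begin{df}\label{df:cover}
A point of $\overline G$ is \emph{covered} if it has an open neighbourhood $V\subset\mathbb R^N$ with one of these properties:
\begin{itemize}
\item $V\cap G\subset G_0$;
\item (H1) holds, and $m_1+m_2$ agrees a.e.\ in $V\cap G$ with a positive function in $C^2(V)$;
\item (H2) holds, and $m_1$ or $m_2$ agrees a.e.\ in $V\cap G$ with a positive function in $C^2(V)$.
\end{itemize}
\end{df}

Under (H2) with $\chi_i=\chi_{G_i}$, a point is covered as soon as $V\cap G$ lies in one of $G_0,G_1,G_2$. The same is true under (H1) if each $\chi_i$ belongs to $C^2(\overline G)$ and is positive on the relative interior of $\overline{G_i}$ in $\overline G$.

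\begin{thm}\label{th1}
Assume \textup{(H1)} or \textup{(H2)}, and assume that every point of $\overline G$ is covered. Then there are $M,C>0$ with the following property, where $\rho(t)=\exp\big(M/(T-t)^2\big)$. For every $Y_0\in\LL$ and all targets with $\rho y_{i,d}\in L^2_{\mathcal F}(0,T;L^2(G_{i,d}))$, there exist a leader $u$ and an associated Nash equilibrium such that
\[
Y(T)=0\quad\mathbb P\text{-a.s.},\qquad \|u\|_\cH\le C\Big(|Y_0|_{\LL}+\sum_{i=1}^2\|\rho y_{i,d}\|_\cH\Big).
\]
If \textup{(H1)} holds, or if $\beta_1,\beta_2$ are large, then every leader has exactly one associated equilibrium, and $u$ can be chosen to minimize $J$ subject to $Y(T)=0$.
\end{thm}

The followers are needed only near the noise and along a path from there to the leader.

\begin{thm}\label{th2}
Assume \textup{(H1)} or \textup{(H2)}. Let $K\subset\overline G$ be a compact set such that $K\cap\Gamma$ is a union, possibly empty, of components of $\Gamma$. Assume that, outside $K$, the coefficients $a_1,b_1$ are deterministic and $a_2,b_2$ are equal to one constant $\kappa$. If $K$ lies in the component of the set of covered points that contains $\mathcal O$, then the conclusions of Theorem \ref{th1} hold.
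\end{thm}

\begin{thm}\label{th3}
Let $K$ be either $\Gamma$ or a closed ball in $G$, and assume that $K\cap\overline{G_0\cup G_1\cup G_2}=\emptyset$. Let $a_1,b_1$ be constants. Let $a_2,b_2$ be equal to a constant $\kappa$ outside $K$ and to a different constant on $K$. If $Y_0=(1,1)$, then for any $T>0$ no triple $(u,v_1,v_2)$ gives $Y(T)=0$ a.s.
\end{thm}

\begin{rmk}
Take $\chi_i=\chi_{G_i}$ and assume (H2). One leader then works for all coefficients if the regions cover $\overline G$, and it fails for some coefficients if their closures do not cover $\overline G$.

Now take constant coefficients, as in the question of \cite{OBEM}, and assume (H1) or (H2). If $a_2=b_2$, Theorem \ref{th2} applies with $K=\emptyset$. If $a_2\ne b_2$, one leader fails whenever the three regions stay away from $\Gamma$. It succeeds if, for instance, $G_1$ is connected, meets $\mathcal O$, contains an arbitrarily thin collar of $\Gamma$, and is disjoint from $G_2$.
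\end{rmk}

\section{Well-posedness of equations}\label{s3}
We write $\langle\cdot,\cdot\rangle$ for the product of $\LL$ and $\HH^{-1}$ for the dual of $\HH^1$. A function given only in $G$, or only on $\Gamma$, is extended by zero to the other part. Thus $m_i$ and $\chi_{G_0}$ act only in the bulk, while continuous functions on $\overline G$ act on both components. Put
\[
\A\xi=(\Delta\xi,\Delta_\Gamma\xi_\Gamma-\partial_\nu\xi),\quad D\xi=(\nabla\xi,\nabla_\Gamma\xi_\Gamma),\quad \Pi\xi=(\xi,0),\quad B_k=\operatorname{diag}(a_k,b_k).
\]
The operator $\A$ is self-adjoint with domain $\HH^2$, and $-\langle\A\xi,\zeta\rangle=\langle D\xi,D\zeta\rangle$; see \cite{MMS}. For $p\in C^2(\overline G)$ we have $[\A,p]\xi=2Dp\cdot D\xi+(\A p)\xi$.

A deterministic solution is \emph{weak} if it lies in $L^2(\HH^1)\cap H^1(\HH^{-1})$, and \emph{strong} if it lies in $L^2(\HH^2)\cap H^1(\LL)$. A weak solution of $\xi_t-\A\xi\in L^2(\LL)$ is strong away from the initial time. It is strong up to that time if its initial value lies in $\HH^1$.

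For $f\in\cH$, the equations
\begin{align}
dY&=(\A Y+B_1Y+f)\,dt+B_2Y\,dW,&Y(0)&=Y_0,\label{fw}\\
d\phi&=-(\A\phi+B_1\phi+B_2\Phi+f)\,dt+\Phi\,dW,&\phi(T)&=0,\label{bw}
\end{align}
have unique solutions, with $Y,\phi\in L^2_{\mathcal F}(\Omega;C([0,T];\LL))\cap L^2_{\mathcal F}(0,T;\HH^1)$ and $\Phi\in\cH$; see \cite[Section 3]{OBEM}. Moreover,
\begin{equation}\label{bwen}
\E|\phi(t)|_{\LL}^2\le C\,\E\int_t^T|f|_{\LL}^2 .
\end{equation}

\begin{rmk}\label{gauge}
A constant $\kappa$ can be subtracted from $B_2$. Let $Z(t)=e^{\kappa W(t)-\kappa^2t}$, divide the state, the controls and the targets by $Z$, and use the probability $Z(T)^2\,d\mathbb P$. By Girsanov's theorem, $W(t)-2\kappa t$ is then a Brownian motion, and it generates the same filtration. All costs and $L^2$ norms are unchanged. By It\^o's formula, $(B_1,B_2)$ is replaced by $(B_1+\kappa B_2-\kappa^2/2,\,B_2-\kappa)$. We may therefore take $\kappa=0$ in Theorems \ref{th2} and \ref{th3}.
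\end{rmk}

\begin{lm}\label{mart}
Let $\mathcal X$ be a separable Hilbert space and $X\in L^2_{\mathcal F}(0,T;\mathcal X)$. There is a unique adapted square integrable process $s\mapsto X^{\langle s\rangle}\in L^2(s,T;\mathcal X)$ such that $X(t)=\E X(t)+\int_0^tX^{\langle s\rangle}(t)\,dW(s)$. This decomposition commutes with bounded deterministic operators depending on $t$, and
\[
\E\int_0^T|X|_{\mathcal X}^2=\int_0^T|\E X|_{\mathcal X}^2+\E\int_0^T\!\!\int_s^T|X^{\langle s\rangle}(t)|_{\mathcal X}^2\,dt\,ds .
\]
If $dX=f\,dt+g\,dW$ with $f,g\in L^2_{\mathcal F}(0,T;\mathcal X)$, then for a.e.\ $s$, almost surely, $\partial_tX^{\langle s\rangle}=f^{\langle s\rangle}$ and $X^{\langle s\rangle}(s)=g(s)$. If also $X(T)=0$, then $X^{\langle s\rangle}(T)=0$.
\end{lm}
\begin{proof}
Apply the martingale representation theorem in $L^2(0,T;\mathcal X)$. Adaptedness gives $X^{\langle s\rangle}(t)=0$ for $t<s$, and the identity is It\^o's isometry. By the stochastic Fubini theorem, the integrand in the representation of $X(t)$ is $g(s)+\int_s^tf^{\langle s\rangle}(r)\,dr$, for every $t\le T$.
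\end{proof}

\section{Existence, uniqueness, and characterization of Nash equilibria}\label{s4}
Let $\cS f$ be the solution of \eqref{fw} with $Y_0=0$, and let $\overline Y$ be the solution with $f=0$. By It\^o's formula, the solution of \eqref{bw} is $\phi=\cS^*f$, and $(\overline Y,f)_\cH=\langle Y_0,\phi(0)\rangle$. Define
\[
\cT=I+\sum_{i=1}^2\chi_{G_{i,d}}\,\cS\,m_i\,\cS^*,\qquad g_d=\sum_{i=1}^2m_i\,\cS^*(\chi_{G_{i,d}}y_{i,d}).
\]

\begin{prop}\label{nash}
The Nash equilibria associated with $u$ are exactly the pairs
\[
v_i=-\frac{\alpha_i}{\beta_i}\chi_i\,\cS^*\big[\chi_{G_{i,d}}(y-y_{i,d})\big],\qquad i=1,2,
\]
where $Y\in\cH$ solves
\begin{equation}\label{opt}
\cT^*Y=\overline Y+\cS(\chi_{G_0}u+g_d).
\end{equation}
In that case $Y$ is the corresponding state. Under \textup{(H1)}, or for large $\beta_1,\beta_2$, the operator $\cT^*$ is invertible.
\end{prop}
\begin{proof}
The state is $Y=\overline Y+\cS(\chi_{G_0}u+\chi_1v_1+\chi_2v_2)$, and $J_i$ is convex and quadratic in $v_i$. The displayed formula is its first order condition, and substitution gives \eqref{opt}. For large $\beta_i$ we have $\|\cT-I\|<1$. Under (H1), $\cT^*=I+PQ$, where $P=\cS(m_1+m_2)\cS^*\ge0$ and $Q=\chi_{G_{1,d}}$ is an orthogonal projection. This operator is invertible because $I+QPQ$ is.
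\end{proof}

For $f\in\cH$, put $\phi=\cS^*f$ and $\psi^i=\cS(m_i\phi)$. Then $-f=\sum_i\chi_{G_{i,d}}\psi^i-\cT f$. We pass to combinations $h^j$ of the $\psi^i$ which the leader can observe separately.

Under (H1), there is one index $j=1$. We take $h^1=\psi^1+\psi^2$, $c_1=\chi_{G_{1,d}}$ and a ball $O_1\Subset\mathcal O\cap G_{1,d}$.

Under (H2), after relabelling, there is a ball $O_1\Subset(\mathcal O\cap G_{1,d})\setminus\overline{G_{2,d}}$. There is also a ball $O_2\Subset\mathcal O\cap G_{2,d}$ which is either disjoint from $G_{1,d}$ or contained in it. In the first case we take $h^j=\psi^j$ and $c_j=\chi_{G_{j,d}}$. In the second case we take
\[
h^1=\psi^1,\qquad h^2=\psi^1+\psi^2,\qquad c_1=\chi_{G_{1,d}}-\chi_{G_{2,d}},\qquad c_2=\chi_{G_{2,d}} .
\]

In all cases $c_k=\delta_{jk}$ in $O_j$. Let $\widehat m_j$ be the combination of $m_1,m_2$ that corresponds to $h^j$. We obtain the adjoint system
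\begin{equation}\label{adj}
\begin{cases}
d\phi+\A\phi\,dt=\big(-B_1\phi-B_2\Phi+\sum_jc_jh^j+R^0\big)\,dt+\Phi\,dW,&\phi(T)=0,\\
dh^j-\A h^j\,dt=(B_1h^j+\widehat m_j\phi+R^j)\,dt+B_2h^j\,dW,&h^j(0)=0,
\end{cases}
\end{equation}
with $R^0=-\cT f$ and $R^j=0$ for $j\ge1$. In the next section we allow arbitrary sources $R^i\in\cH$.

\section{Carleman estimates}\label{s5}
\subsection{Weight functions}
Let $\omega\Subset G$ be nonempty and open. We call $\eta\in C^\infty(\overline G;[0,1])$ \emph{admissible for $\omega$} if it is positive in $G$, locally constant on $\Gamma$, satisfies $\partial_\nu\eta<0$, and has all its critical points in $\omega$. Such a function exists, with finitely many critical points and any prescribed locally constant boundary values in $[0,1)$. Indeed, as in \cite[Lemma 1.1]{FI}, one takes a Morse function with the required boundary behaviour and moves its critical points into $\omega$ by a compactly supported diffeomorphism.

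For $\mu,\lambda\ge1$, set
\[
\gamma(t)=\lambda\big(1+(T-t)^{-2}\big),\qquad \theta=\exp\big(\gamma(e^{\mu\eta}-e^{2\mu})\big),\qquad \tau=\mu\gamma e^{\mu\eta}.
\]
All estimates in this section hold for $\mu\ge\mu_0$ and $\lambda\ge\lambda_0(\mu)$. The constants $C$ do not depend on $\mu$, $\lambda$, $T$ or the time $s\in[0,T)$ below. The constants $C_\mu$ may depend on $\mu$. The symbol $o(1)$ denotes a constant that tends to zero as $\lambda\to\infty$ with $\mu$ fixed. We have $|\gamma'|\le2\lambda^{-1/2}\gamma^{3/2}$ and $\mu\lambda\le\mu\gamma\le\tau\le C_\mu\gamma$. For $0\le k\le10$, the function $w=\theta^2\tau^k$ satisfies
\begin{equation}\label{wts}
|w_t|\le o(1)\gamma^{3/2}w,\quad |\nabla w|\le C\tau w,\quad |\Delta w|\le C\tau^2w,\quad \nabla_\Gamma w=0,\quad w\le C_\mu e^{-\gamma}.
\end{equation}
We use the notation
\[
|\xi|_k=|\theta\tau^{k/2}\xi|_{\LL},\qquad \|\xi\|_k^2=\int|\xi(t)|_k^2\,dt,\qquad [\xi]_k^2=\|\xi\|_k^2+\|D\xi\|_{k-2}^2 .
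\]
The time integral is taken over the interval where $\xi$ is defined. On $I_s=(2s-T,T)$, the weights are those of $[s,T)$, extended evenly about $s$.

\subsection{Deterministic estimates}
\begin{lm}\label{base}
Let $k\in\{0,3\}$. If $\xi$ is locally strong in $I_s$ and $\|\xi\|_{k+3}<\infty$, then, for either sign,
\[
\mu\|\Pi\xi\|_{k+3}^2+[\xi]_{k+3}^2+\|\partial_\nu\xi\|_{k+1}^2\le C\|\xi_t\pm\A\xi\|_k^2+C\mu\|\chi_\omega\xi\|_{k+3}^2 .
\]
\end{lm}
\begin{proof}
By symmetry it is enough to treat $\xi_t-\A\xi$.

\emph{Step 1: constant $\gamma\ge\lambda$, and $\xi$ compactly supported in time.} Let $v=\theta\xi$ and $n=|\nabla\eta|$, so that $\nabla\eta=-n\nu$ on $\Gamma$. Up to an error bounded pointwise by $C_\mu\tau|v|$, the function $\theta(\xi_t-\A\xi)$ equals $P_1v+v_t+P_2v$, where
\[
P_1v=-\A v-\Pi(\tau^2n^2v),\qquad P_2v=\big(2\tau\nabla\eta\cdot\nabla v+2\mu\tau n^2v,\ 2\tau nv_\Gamma\big).
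\]
Since $P_1$ is symmetric and independent of time, $\int\langle P_1v,v_t\rangle\,dt=0$. Integration by parts gives
\begin{align*}
-\int_G\Delta v\,P_2v&\simeq\mu\int_G\tau\big(2|\nabla\eta\cdot\nabla v|^2+n^2|\nabla v|^2\big)+\int_\Gamma\tau n\big(|\partial_\nu v|^2-|\nabla_\Gamma v|^2\big),\\
-\int_G\tau^2n^2v\,P_2v&\simeq\mu\int_G\tau^3n^4v^2+\int_\Gamma\tau^3n^3v^2,\\
\int_\Gamma(\partial_\nu v-\Delta_\Gamma v)\,2\tau nv&\simeq2\int_\Gamma\tau n|\nabla_\Gamma v|^2 .
\end{align*}
Here $\simeq$ means equality up to errors bounded by
\[
C\int_G(\tau^3v^2+\tau|\nabla v|^2)+C_\mu\int_G\tau|v||\nabla v|+C_\mu\int_\Gamma\tau|v||\nabla v|.
\]
The function $n$ is bounded below outside some $\widetilde\omega\Subset\omega$. Taking $\mu$ and then $\lambda$ large, we obtain the estimate for $k=0$, with the extra term $\int|P_1v|_{\LL}^2$ on the left and the extra term $C\mu\iint_{\widetilde\omega}\tau|\nabla v|^2$ on the right. To remove the latter, multiply $P_1v$ by $\mu\tau\zeta^2v$, where $\zeta\in C_c^\infty(\omega)$ equals $1$ on $\widetilde\omega$. This gives
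\[
\mu\int_G\tau\zeta^2|\nabla v|^2\le o(1)|P_1v|_{\LL}^2+C\mu\int_\omega\tau^3v^2 .
\]
The case $k=3$ follows by applying the case $k=0$ to $\tau^{3/2}\xi$. The commutator is bounded by $C_\mu\tau^{3/2}(|\xi|+|D\xi|)$ and is absorbed.

\emph{Step 2: variable $\gamma$.} Let $z:I_s\to\mathbb R$ be a primitive of $\lambda^{-1/4}\gamma^{3/2}$; it is onto. Choose $\pi\in C_c^\infty(-1,1)$ with $\sum_{l\in\mathbb Z}\pi(\cdot-l)^2=1$, and put $\pi_l=\pi(z-l)$. Since $|d\gamma/dz|\le2\lambda^{-1/4}$, the oscillation of $\gamma$ on the support of $\pi_l$ is at most $4\lambda^{-1/4}$. On that support, $\theta$ and $\tau$ are therefore within a factor $2$ of weights with constant $\gamma$. Apply Step 1 to each $\pi_l\xi$ and sum. The new error is absorbed because $\sum_l(\pi_l')^2\le C\lambda^{-1/2}\tau^3$.
\end{proof}

The next two lemmas construct correctors on $[s,T)$ by solving damped equations. Their unweighted energies on $(s,T')$ grow at most like a power of $1/(T-T')$. Hence the weighted norms that we absorb below are finite.

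\begin{lm}\label{damp}
There is $L>0$, independent of $\mu$, with the following property. Let $r$ be the weak solution of
\begin{equation}\label{damped}
r_t-\A r+L\tau^2r=f,\qquad r(s)=g\in\LL,
\end{equation}
where $\langle f,\zeta\rangle=\langle f_0,\zeta\rangle+\langle f_1,D\zeta\rangle$ for $\zeta\in\HH^1$. Then, for $0\le k\le4$,
\[
[r]_{k+4}^2\le C\big(|g|_{k+2}^2+\|f_0\|_k^2+\|f_1\|_{k+2}^2\big).
\]
Moreover, every weak solution of $\psi_t-\A\psi=f\in L^2(s,T;\LL)$ satisfies
\begin{equation}\label{fwcar}
[\psi]_6^2\le C\big(\|f\|_3^2+|\psi(s)|_5^2+\mu\|\chi_\omega\psi\|_6^2\big).
\end{equation}
\end{lm}
\begin{proof}
Test \eqref{damped} with $\theta^2\tau^{k+2}r$. By \eqref{wts},
\[
\tfrac12\tfrac d{dt}|r|_{k+2}^2+|Dr|_{k+2}^2+L|r|_{k+4}^2\le C\big(|r|_{k+4}+|Dr|_{k+2}+|f_0|_k+|f_1|_{k+2}\big)|r|_{k+4}+|f_1|_{k+2}|Dr|_{k+2}.
\]
For large $L$ this gives the first estimate.

For \eqref{fwcar}, solve \eqref{damped} with zero source and $g=\psi(s)$, so that $[r]_7^2\le C|\psi(s)|_5^2$. The function $\psi-r$, extended by zero for $t<s$, is locally strong in $I_s$. Its source on $(s,T)$ is $f+L\tau^2r$. Apply Lemma \ref{base} with $k=3$, and use $\mu\le\tau$.
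\end{proof}

The followers do not act on $\Gamma$. This will produce a jump in the surface component, which must be removed at a smaller cost than Lemma \ref{damp} provides.

\begin{lm}\label{bdry}
For $g\in L^2(\Gamma)$ there is a locally weak solution $r$ on $[s,T)$ such that $r(s)=(0,g)$ and
\[
[r]_3^2+\|r_t-\A r\|_0^2\le C_\mu|g|_{3/2}^2 .
\]
\end{lm}
\begin{proof}
Let $r$ solve $r_t-\A r+(L'\gamma^2r,\gamma^{3/2}r_\Gamma)=0$, where $L'$ is large depending on $\mu$. Test with $\theta^2\gamma^{3/2}r$. Since $\nabla_\Gamma\theta=0$, the gradient of the weight contributes only in the bulk, where $L'$ absorbs it. We get $[r]_3^2\le C_\mu|g|_{3/2}^2$. It remains to prove that
\begin{equation}\label{layer}
\int_s^T\!\!\int_G\theta^2\gamma^4r^2\le C_\mu\int_s^T\!\!\int_\Gamma\theta^2\gamma^3r_\Gamma^2 .
\end{equation}
Let $d\in C^\infty(\overline G)$ be positive in $G$ and equal to $\operatorname{dist}(\cdot,\Gamma)$ near $\Gamma$. For $l\ge1$, put $E=e^{-l\gamma d}$ and $p=\theta^2\gamma^2(1-E)$. With $C_\mu$ independent of $l$,
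\[
-p_t-\Delta p\ge\theta^2\gamma^4\big[E(l^2|\nabla d|^2-C_\mu l)-C_\mu(1-E)\big].
\]
Fix $l$ with $l^2-C_\mu l\ge2$. Near $\Gamma$ we have $|\nabla d|=1$, and elsewhere $E\le1/2$ for large $\lambda$. Hence $2L'\gamma^2p-p_t-\Delta p\ge2\theta^2\gamma^4$ in $G$ for large $L'$. Now test with $pr$. Since $p=0$ and $\partial_\nu p=-l\theta^2\gamma^3$ on $\Gamma$,
\[
\frac d{dt}\int_Gpr^2+2\int_Gp|\nabla r|^2+\int_G(2L'\gamma^2p-p_t-\Delta p)r^2=l\int_\Gamma\theta^2\gamma^3r_\Gamma^2 .
\]
As $r(s)=0$ in $G$, this proves \eqref{layer}.
\end{proof}

The following estimate is the key step. The value $\phi(s)$ appears on its left-hand side.

\begin{prop}\label{fold}
Let $\omega\Subset\omega'\Subset G$ and $F,H\in L^2(s,T;\LL)$. Let $\phi,\psi$ be weak solutions on $(s,T)$ of
\[
\phi_t+\A\phi=F,\quad\phi(T)=0,\qquad\psi_t-\A\psi=\Pi\phi+H,
\]
and assume that $\psi=0$ in $(s,T)\times\omega'$. Then
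\[
|\phi(s)|_1^2+\mu\|\Pi\phi\|_3^2+[\phi]_3^2\le C\big(\|H\|_4^2+|\psi(s)|_6^2\big)+C_\mu\big(\|F\|_0^2+\|\chi_\omega\phi\|_3^2\big).
\]
\end{prop}
\begin{proof}
The solution $\phi$ is strong, and $\phi(s)\in\HH^1$. Put $\mathcal E=\|H\|_4^2+|\psi(s)|_6^2$.

\emph{Step 1: a forward solution.} Let $r$ solve \eqref{damped} with source $H$ and $r(s)=\psi(s)$. Then $[r]_8^2\le C\mathcal E$. The function $\psi-r$ vanishes at $s$ and satisfies
\[
(\partial_t-\A)(\psi-r)=f:=\Pi\phi+L\tau^2r .
\]
We have $f\in H^1_{\rm loc}([s,T);\HH^{-1})$ and $f(s)\in\LL$. Therefore $q=(\psi-r)_t$ is the weak solution of $q_t-\A q=f_t$, $q(s)=f(s)$. Indeed, the primitive of that solution solves the same problem as $\psi-r$. Using $\A\phi=F-\phi_t$, we find
\begin{align*}
(\partial_t-\A)(2q-\phi)&=F-2(0,\partial_t\phi_\Gamma)+2L(\tau^2r)_t,\\
(2q-\phi)(s)&=\phi(s)-2(0,\phi_\Gamma(s))+2L\tau^2\psi(s).
\end{align*}

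\emph{Step 2: correction and reflection.} By the equation for $r$, the source $(\tau^2r)_t$ has the form required in Lemma \ref{damp}, with
\[
f_0=(\tau^2)_tr+\tau^2H-L\tau^4r-D(\tau^2)\cdot Dr,\qquad f_1=-\tau^2Dr,\qquad \|f_0\|_0^2+\|f_1\|_2^2\le C\mathcal E .
\]
Let $r_1$ solve \eqref{damped} with source $2L(\tau^2r)_t$ and $r_1(s)=2L\tau^2\psi(s)$. Then $[r_1]_4^2\le C\mathcal E$. Let $r_2$ be given by Lemma \ref{bdry} with $g=-2\phi_\Gamma(s)$. Define
\[
\Xi(t)=\begin{cases}\phi(2s-t),&2s-T<t\le s,\\ (2q-\phi-r_1-r_2)(t),&s<t<T.\end{cases}
\]
Both pieces take the value $\phi(s)\in\HH^1$ at $s$. The source $(\partial_t-\A)\Xi$ equals $-F(2s-t)$ for $t<s$. For $t>s$ it equals
\[
F-2(0,\partial_t\phi_\Gamma)+L\tau^2r_1-(\partial_t-\A)r_2 .
\]
Thus $\Xi$ is locally strong in $I_s$. Set
\[
\mathcal N=\mu\|\Pi\phi\|_3^2+[\phi]_3^2+\|\partial_\nu\phi\|_1^2+[q]_3^2,\qquad \mathcal B=\|\partial_t\phi_\Gamma\|_0^2+|\phi_\Gamma(s)|_{3/2}^2 .
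\]
Apply Lemma \ref{base} to $\Xi$ with $k=0$. The left half of $I_s$ controls the terms of $\mathcal N$ that involve $\phi$. The right half then controls $2q=\Xi+\phi+r_1+r_2$. Since $\mu\|r_1\|_3^2\le\|r_1\|_4^2$, we obtain
\begin{equation}\label{N}
\mathcal N\le C\mathcal E+C\|F\|_0^2+C_\mu\mathcal B+C\mu\|\chi_\omega\phi\|_3^2+C\mu\|\chi_\omega q\|_3^2 .
\end{equation}

\emph{Step 3: the surface terms.} On $\Gamma$, the function $w=\theta\phi_\Gamma$ satisfies
\[
w_t+\Delta_\Gamma w=\theta(F_\Gamma+\partial_\nu\phi)+\theta_t\phi_\Gamma,\qquad w(T)=0 .
\]
Square this equation and integrate. The cross term equals $\int_\Gamma|\nabla_\Gamma w(s)|^2\ge0$. By \eqref{wts},
\[
\|\partial_t\phi_\Gamma\|_0^2\le C\|F\|_0^2+o(1)\mathcal N .
\]
Integrating $\frac d{dt}|\phi_\Gamma|_{3/2}^2$ gives
\[
|\phi_\Gamma(s)|_{3/2}^2\le o(1)\|\phi\|_3^2+2\|\phi\|_3\|\partial_t\phi_\Gamma\|_0 .
\]
By Young's inequality, for large $\lambda$ the term $C_\mu\mathcal B$ in \eqref{N} is at most $\frac14\mathcal N+C_\mu\|F\|_0^2$.

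\emph{Step 4: the local term.} In $\omega'$ we have $q=-r_t$. Let $\zeta\in C_c^\infty(\omega')$ equal $1$ on $\omega$. Testing the equation for $r$ with $\zeta^2\theta^2\tau^3q$ gives
\[
\|\zeta q\|_3^2\le C\big([r]_7+\|H\|_3\big)[q]_3\le C\lambda^{-1/2}\mathcal E^{1/2}\mathcal N^{1/2}.
\]
The last term of \eqref{N} is therefore at most $o(1)(\mathcal E+\mathcal N)$. This proves the stated bound for $\mathcal N$. Finally, testing the equation for $\phi$ with $\theta^2\tau\phi$ gives $|\phi(s)|_1^2\le C([\phi]_3^2+\|F\|_0^2)$.
\end{proof}

\subsection{The coupled stochastic system}
Choose balls $\omega_j\Subset O_j$. Let $\eta_1$ be admissible for $\omega_1$, with finitely many critical points. Under (H2), compose $\eta_1$ with a diffeomorphism compactly supported in the connected set $\mathcal O$ to obtain a function $\eta_2$ admissible for $\omega_2$.

Take $\zeta\in C_c^\infty(\mathcal O;[0,1])$ equal to $1$ on $\omega_1$ and wherever $\eta_1\ne\eta_2$. Put
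\[
\eta_0=(1-\zeta)\eta_1+\zeta\min_j\min_{\operatorname{supp}\zeta}\eta_j .
\]
Fix open sets with $\operatorname{supp}\zeta\subset\omega_0\Subset\omega_0'\Subset\mathcal O$. Then $\eta_0$ is admissible for $\omega_0$, and
\begin{equation}\label{order}
\eta_0\le\eta_j\ \text{ in }\overline G,\qquad \eta_0=\eta_j\ \text{ outside }\omega_0 .
\end{equation}
A second subscript on a norm indicates which of these functions is used. Unless stated otherwise, $j$ runs over the indices of the $h^j$. For a solution of \eqref{adj}, set
\[
\mathcal D=\sum_{j}\E\Big(\|\chi_{G_0}\phi\|_{10,j}^2+\sum_{i\ge0}\|R^i\|_{6,j}^2\Big).
\]

\begin{thm}\label{carl}
Assume that every point of $\overline G$ is covered. For $\mu$ and then $\lambda$ large, every solution of \eqref{adj} satisfies
\[
|\phi(0)|_{1,0}^2+\E\Big(\|\phi\|_{3,0}^2+\|\Phi\|_{1,0}^2+\sum_j[h^j]_{6,j}^2\Big)\le C_\mu\mathcal D .
\]
\end{thm}
\begin{proof}
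\emph{Step 1: estimate of $h^j$.} Apply \eqref{fwcar} to $\E h^j$ and to each $(h^j)^{\langle s\rangle}$. Add the results by Lemma \ref{mart}. The contributions $\|B_1h^j\|_{3,j}^2$ and $\|B_2h^j\|_{5,j}^2$ are absorbed for large $\lambda$. Since $\widehat m_j$ acts only in the bulk, \eqref{order} gives
\[
\E[h^j]_{6,j}^2\le C\,\E\|\Pi\phi\|_{3,0}^2+C\mathcal D+C\mu\,\E\|\chi_{\omega_j}h^j\|_{6,j}^2 .
\]
Let $\zeta_j\in C_c^\infty(O_j)$ equal $1$ on $\omega_j$, and put $p=\zeta_j^2\theta_j^2\tau_j^6$. Apply It\^o's formula to $\langle ph^j,\phi\rangle$. The terms containing $B_1$ cancel, and so do those containing $B_2\Phi$. Since $c_k=\delta_{jk}$ in $O_j$,
\[
\E\iint p|h^j|^2=\E\iint\Big\{\phi\big[2\nabla p\cdot\nabla h^j+(\Delta p-p_t)h^j-p\widehat m_j\phi-pR^j\big]-ph^jR^0\Big\}.
\]
By \eqref{wts}, for every $\varepsilon>0$,
\begin{equation}\label{local}
\mu\,\E\|\chi_{\omega_j}h^j\|_{6,j}^2\le\varepsilon\,\E[h^j]_{6,j}^2+C_{\mu,\varepsilon}\mathcal D .
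\end{equation}
Consequently,
\begin{equation}\label{I}
\sum_j\E[h^j]_{6,j}^2\le C\,\E\|\Pi\phi\|_{3,0}^2+C_\mu\mathcal D .
\end{equation}

\emph{Step 2: estimate of $\phi$ and $\Phi$.} Near each point of $\overline G$, either $G$ locally lies in $G_0$, or a linear combination of the $\widehat m_j$ is a positive $C^2$ function. A partition of unity therefore gives $\varrho_j\in C^2(\overline G)$ such that
\[
\sum_j\varrho_j\widehat m_j=1\quad\text{a.e.\ in }G\setminus G_0 .
\]
After multiplication by a cutoff, we may assume that $\varrho_j=0$ in $\omega_0'$. The process $\psi=\sum_j\varrho_jh^j$ vanishes in $\omega_0'$ and solves
\[
d\psi-\A\psi\,dt=(\Pi\phi+H)\,dt+B_2\psi\,dW,\qquad\psi(0)=0,
\]
where
\[
H=\Big(\sum_j\varrho_j\widehat m_j-1\Big)\Pi\phi+\sum_j\big(\varrho_j(B_1h^j+R^j)-[\A,\varrho_j]h^j\big).
\]
Let $F=-B_1\phi-B_2\Phi+\sum_jc_jh^j+R^0$. By Lemma \ref{mart}, the pair $(\phi^{\langle s\rangle},\psi^{\langle s\rangle})$ satisfies the hypotheses of Proposition \ref{fold}, and its value at time $s$ is $(\Phi(s),B_2\psi(s))$. The pair $(\E\phi,\E\psi)$ satisfies them with $s=0$. Adding the resulting estimates gives
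\[
\mathcal M:=|\phi(0)|_{1,0}^2+\E\big(\|\Phi\|_{1,0}^2+\mu\|\Pi\phi\|_{3,0}^2+\|\phi\|_{3,0}^2\big)\le C\,\E\big(\|H\|_{4,0}^2+\|B_2\psi\|_{6,0}^2\big)+C_\mu\big(\E\|F\|_{0,0}^2+\mathcal D\big).
\]
The first term of $H$ is supported in $G_0$. Hence, by \eqref{order},
\begin{align*}
\E\big(\|H\|_{4,0}^2+\|B_2\psi\|_{6,0}^2\big)&\le C\sum_j\E[h^j]_{6,j}^2+C\mathcal D,\\
\E\|F\|_{0,0}^2&\le o(1)\Big(\mathcal M+\sum_j\E[h^j]_{6,j}^2\Big)+C\mathcal D .
\end{align*}
For large $\lambda$, these bounds and \eqref{I} yield
\[
\mathcal M\le C\,\E\|\Pi\phi\|_{3,0}^2+C_\mu\mathcal D\le\frac C\mu\,\mathcal M+C_\mu\mathcal D .
\]
The constant $C$ does not depend on $\mu$. Take $\mu\ge2C$ and use \eqref{I} once more.
\end{proof}

\section{Null controllability}\label{s6}
\subsection{The observability inequality}
From now on, constants may depend on $T$.

\begin{prop}\label{obs}
Under the hypotheses of Theorem \ref{th1}, or those of Theorem \ref{th2} with $\kappa=0$, there are $\lambda,M,C>0$ such that, for all $f\in\cH$ and $\phi=\cS^*f$,
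\begin{equation}\label{obsineq}
|\phi(0)|_{\LL}^2+\|\rho^{-1}\phi\|_\cH^2\le C\mathcal D_0,\qquad \mathcal D_0:=\|e^{-\gamma/2}\chi_{G_0}\phi\|_\cH^2+\|e^{-\gamma/2}\cT f\|_\cH^2 .
\end{equation}
\end{prop}

Under the hypotheses of Theorem \ref{th1}, this follows from Theorem \ref{carl} with $M=\lambda e^{2\mu}$. Indeed, $\theta_0\ge e^{-e^{2\mu}\gamma}$, and $\mathcal D\le C_\mu\mathcal D_0$ by \eqref{wts}.

For Theorem \ref{th2} we need a deterministic estimate that loses almost nothing in the time weight. It does not use the covering condition.

\begin{lm}\label{det}
Let $\overline B$ be a bounded deterministic potential, let $R^i\in L^2(s,T;\LL)$, and let $(\phi,h^j)$ be a weak solution on $(s,T)$ of
\[
\phi_t+\A\phi=-\overline B\phi+\sum_jc_jh^j+R^0,\qquad h^j_t-\A h^j=\overline Bh^j+\widehat m_j\phi+R^j .
\]
Put $N=|\phi|_{\HH^1}^2+\sum_j|h^j|_{\HH^1}^2$ and $N_0=|\chi_{G_0}\phi|_{\LL}^2+\sum_{i\ge0}|R^i|_{\LL}^2$. If $b>b'>0$, then for large $\lambda$,
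\[
e^{-2b\gamma(s)}|\phi(s)|_{\LL}^2+\int_s^Te^{-2b\gamma}N\le C\int_s^Te^{-2b'\gamma}N_0+Ce^{-2b'\gamma(s)}\sum_j|h^j(s)|_{\LL}^2 .
\]
The constant $C$ and the lower bound on $\lambda$ do not depend on $s$, and $C$ does not depend on $\lambda$.
\end{lm}
\begin{proof}
Let $\delta\le1$ and $(t,t+4\delta)\subset(s,T)$. On this interval we use the weights of Section \ref{s5} with final time $t+4\delta$, reflected about $t+2\delta$. Apply Lemma \ref{base} to $\phi$ with $k=0$ and $\eta_0$, and to $h^j$ with $k=3$ and $\eta_j$. The computation leading to \eqref{local} remains valid, because $p$ vanishes at both ends of the interval. We get
\[
[\phi]_{3,0}^2\le o(1)\sum_j[h^j]_{6,j}^2+C_\mu\mathcal D,\qquad [h^j]_{6,j}^2\le C\|\phi\|_{3,0}^2+C_\mu\mathcal D .
\]
Fixing the two parameters of these auxiliary weights, we obtain
\begin{equation}\label{short}
\delta^{-1}\int_{t+\delta}^{t+3\delta}N\le e^{C_*/\delta^2}\int_t^{t+4\delta}N_0 ,
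\end{equation}
with $C_*$ independent of $t$ and $\delta$.

Now take $\varepsilon\le1/16$ with $b'(1-4\varepsilon)^{-2}<b$. Define $t_0=s$, $\delta_n=\varepsilon(T-t_n)/(1+T)$ and $t_{n+1}=t_n+\delta_n$. Then $t_n\to T$, and the intervals $(t_n,t_n+4\delta_n)$ have uniformly bounded overlap. On the $n$th interval we have $\gamma\le(1-4\varepsilon)^{-2}\gamma(t_n)$. Also, $\delta_n^{-2}\le C_\varepsilon\lambda^{-1}\gamma(t_n)$. For large $\lambda$, \eqref{short} gives
\[
e^{-2b\gamma(t_n)}\delta_n^{-1}\int_{t_{n+1}}^{t_{n+2}}N\le\int_{t_n}^{t_n+4\delta_n}e^{-2b'\gamma}N_0 .
\]
Summing over $n$ controls the integral over $(t_1,T)$.

The case $n=0$ also provides $t_*\in(t_1,t_2)$ with $e^{-2b\gamma(s)}|\phi(t_*)|_{\LL}^2\le2\int_s^Te^{-2b'\gamma}N_0$. The interval $(s,t_*)$ has length at most $2\varepsilon$. If $\varepsilon$ is small, the coupling terms are absorbed in the forward energy estimate for $h^j$ and the backward one for $\phi$. Thus
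\[
|\phi(s)|_{\LL}^2+\int_s^{t_*}N\le C\Big(|\phi(t_*)|_{\LL}^2+\sum_j|h^j(s)|_{\LL}^2+\int_s^{t_*}N_0\Big).
\]
Multiplying by $e^{-2b\gamma(s)}$, which is at most $e^{-2b'\gamma}$ on $(s,t_*)$, completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{obs} under the hypotheses of Theorem \ref{th2}]
Let $\mathcal C$ be the component of the covered set that contains $\mathcal O$, and let $\Gamma_1=K\cap\Gamma$. We may shrink $\mathcal O$ to a connected set compactly contained in it that still contains the closed balls $\overline{O_j}$. The set $(\mathcal C\cap G)\cup\Gamma_1$ is a connected manifold with compact boundary $\Gamma_1$. A smooth exhaustion of it provides a smooth connected open set $U\subset G$ with
\[
\overline U\subset\mathcal C,\qquad \partial U=\Gamma_1\cup\Gamma_2,\qquad \Gamma_2\subset G,\qquad K\cup\overline{\mathcal O}\subset U\cup\Gamma_1 .
\]
Construct the functions $\eta_0,\eta_j$ on $U$ instead of $G$, with value $1/2$ on $\Gamma_1$ and $0$ on $\Gamma_2$. Choose $\varepsilon>0$ such that $\eta_0\ge3\varepsilon$ on $K\cup\overline{\omega_0}$. Let $\zeta\in C^\infty(\overline G)$ be supported in $U\cup\Gamma_1$ and equal to $1$ near $\{\eta_0\ge\varepsilon\}$.

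The processes $(\zeta\phi,\zeta\Phi,\zeta h^j)$ vanish near $\Gamma_2$. They solve \eqref{adj} on $U$, with dynamic conditions on $\partial U$ and with sources $\zeta R^0+[\A,\zeta]\phi$ and $-[\A,\zeta]h^j$. Fix $\mu$ as in Theorem \ref{carl} for $U$, and put $\sigma_k=e^{2\mu}-e^{k\mu\varepsilon}$, so that $\sigma_1>\sigma_2>\sigma_3\ge1$. All the weights $\theta_0,\theta_j$ are at least $e^{-\sigma_3\gamma}$ on $K$, and at most $e^{-\sigma_1\gamma}$ where the commutators are supported. With $N$ as in Lemma \ref{det}, set
\[
\mathcal X=\E\int_0^Te^{-2\sigma_3\gamma}\Big(|\chi_K\phi|_{\LL}^2+|\chi_K\Phi|_{\LL}^2+\sum_j|\chi_Kh^j|_{\LL}^2\Big),\qquad \mathcal Y=\E\int_0^Te^{-2\sigma_2\gamma}N .
\]
Since $\gamma^6e^{-2\sigma_1\gamma}\le o(1)e^{-2\sigma_2\gamma}$, Theorem \ref{carl} on $U$ gives
\[
\mathcal X\le C_\mu\mathcal D_0+o(1)\mathcal Y .
\]
On the whole of $G$, take $\overline B=(1-\chi_K)B_1$, which is deterministic. Treat $\chi_KB_1\phi$, $B_2\Phi$ and $\chi_KB_1h^j$ as sources. These terms, and the diffusion terms $B_2h^j$, are supported in $K$. Lemmas \ref{det} and \ref{mart}, with $b=\sigma_2$ and $b'=\sigma_3$, give
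\[
e^{-2\sigma_2\gamma(0)}|\phi(0)|_{\LL}^2+\mathcal Y\le C_\mu(\mathcal X+\mathcal D_0).
\]
For large $\lambda$, the last two inequalities imply \eqref{obsineq} with $M=\lambda e^{2\mu}$.
\end{proof}

\subsection{Proof of Theorems \ref{th1} and \ref{th2}}
For Theorem \ref{th2}, we first reduce to $\kappa=0$ by Remark \ref{gauge}. Since $\rho$ is increasing, \eqref{bwen} gives $\|\rho g_d\|_\cH\le C\sum_i\|\rho y_{i,d}\|_\cH$. For $f\in\cH$ and $\phi=\cS^*f$, consider the map
\[
\big(e^{-\gamma/2}\cT f,\,-e^{-\gamma/2}\chi_{G_0}\phi\big)\longmapsto(\overline Y+\cS g_d,f)_\cH=\langle Y_0,\phi(0)\rangle+(g_d,\phi)_\cH .
\]
By \eqref{obsineq}, it is a well-defined linear functional on a subspace of $\cH\times L^2_{\mathcal F}(0,T;L^2(G_0))$, of norm at most $C(|Y_0|_{\LL}+\|\rho g_d\|_\cH)$. The Hahn--Banach and Riesz theorems give $(Y,u)$ such that
\[
\|e^{\gamma/2}Y\|_\cH+\|e^{\gamma/2}u\|_\cH\le C\big(|Y_0|_{\LL}+\|\rho g_d\|_\cH\big)
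\]
and
\[
(Y,\cT f)_\cH-(\chi_{G_0}u,\cS^*f)_\cH=(\overline Y+\cS g_d,f)_\cH\qquad\text{for all }f\in\cH .
\]
This is \eqref{opt}. By Proposition \ref{nash}, $Y$ is the state corresponding to $u$ and to an associated Nash equilibrium. The function $t\mapsto\E|Y(t)|_{\LL}^2$ is continuous on $[0,T]$, and its product with $e^\gamma$ is integrable. Hence $Y(T)=0$ a.s.

If $\cT^*$ is invertible, the equilibrium is unique and $u\mapsto Y(T)$ is affine and continuous. The null controls then form a nonempty closed affine set, on which $J$ has a unique minimizer. \qed

\subsection{Proof of Theorem \ref{th3}}
As in \cite{HL}, we test the state against products of Brownian increments. By Remark \ref{gauge}, and after changing the sign of $W$ if necessary, we may assume that $B_2=\kappa_1\chi_K$ with $\kappa_1>0$, and that $B_1$ is deterministic and independent of time. Let $S(t)=e^{t(\A+B_1)}$ and $G_*=\overline{G_0\cup G_1\cup G_2}$.

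The form $\langle D\cdot,D\cdot\rangle$ is a Dirichlet form, so $e^{t\A}$ is a symmetric Markov semigroup. On nonnegative functions, $e^{-Ct}e^{t\A}\le S(t)\le e^{Ct}e^{t\A}$. We claim that, for small $t>0$ and for $f\in\LL$ supported in $G_*$,
\begin{equation}\label{two}
S(t)\chi_K\ge c\qquad\text{and}\qquad|S(t)f|\le Ce^{-c/t}|f|_{\LL}\qquad\text{a.e.\ on }K .
\end{equation}
It suffices to check these bounds for $e^{t\A}$.

The first bound follows by comparison with a subsolution of $\xi_t=\A\xi$ whose initial value is $\chi_K$. For a ball, take $e^{t\Delta_{\mathbb R^N}}\chi_K-Ct$. For $K=\Gamma$, take $(1-d/\sqrt t)_+^2-4\sqrt t$, where $d=\operatorname{dist}(\cdot,\Gamma)$. In the layer $d<\sqrt t$, the operator $\partial_t-\Delta$ applied to this function is at most $\frac1{4t}-\frac2t+Ct^{-1/2}<0$. On $\Gamma$, its time derivative and its normal derivative cancel.

For the second bound, use $|e^{t\A}f|^2\le(e^{t\A}\chi_{G_*})(e^{t\A}f^2)$. The embedding $\HH^1\subset L^q(G)\times L^q(\Gamma)$ for some $q>2$ implies $\|e^{t\A}\|_{L^1\to L^\infty}\le Ct^{-p}$ for some $p$ and all $t\le1$; see \cite[Section 2.4]{Da}. Take a smooth $\zeta\ge0$ equal to $0$ on $G_*$ and to $1$ on $K$. For $l\ge1$, the function $e^{Cl^2t-l\zeta}$ is a supersolution. Choosing $l=1/(2Ct)$ gives $e^{t\A}\chi_{G_*}\le e^{-1/(4Ct)}$ on $K$. This proves \eqref{two}.

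Fix any controls, and let $f=\chi_{G_0}u+\chi_1v_1+\chi_2v_2$. For a large integer $n_0$, put
\[
n_k=n_0+k,\qquad\delta_k=\frac{c}{8n_k\log n_k},\qquad t_k=\delta_1+\dots+\delta_k,\qquad X_k=\prod_{j=1}^k\big(W(t_j)-W(t_{j-1})\big),
\]
with $t_0=0$ and $X_0=1$. For $t\in[t_k,t_{k+1}]\cap[0,T]$, let $p_k(t)=\E[X_kY(t)]$. For $k\ge1$ we have $X_k=\int_{t_{k-1}}^{t_k}X_{k-1}\,dW$. The mild formula and It\^o's isometry then give
\[
p_k(t)=\kappa_1\int_{t_{k-1}}^{t_k}S(t-r)\chi_Kp_{k-1}(r)\,dr+\int_{t_{k-1}}^tS(t-r)\,\E[X_kf(r)]\,dr .
\]
Here $t-r\le2\delta_k$ and $\E X_k^2\le1$. By \eqref{two}, the last term is bounded on $K$ by $C\|f\|_\cH\,n_k^{-4n_k}$.

We show by induction that $p_k\ge n_k^{-3n_k}$ on $K$ if $n_0$ is large. For $k=0$, we have $p_0\ge\frac12-C\|f\|_\cH e^{-c/\delta_1}$ on $K$. For $k\ge1$, the induction hypothesis gives
\[
p_k\ge c\kappa_1\delta_kn_k^3\,n_k^{-3n_k}-C\|f\|_\cH\,n_k^{-4n_k}\ge n_k^{-3n_k}\qquad\text{on }K .
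\]
Since $\sum_k\delta_k=\infty$, the time $T$ belongs to some $[t_k,t_{k+1}]$. Therefore $\E[X_kY(T)]\ne0$, and $Y(T)$ does not vanish almost surely. \qed

\section{Conclusion and discussion}\label{s7}
The diffusion leaders of \cite{OBEM} cannot be dropped in general, even for constant coefficients. They can be dropped, for all bounded adapted coefficients, when (H1) or (H2) holds and the control regions cover the domain. The followers then supply what the leader lacks: in the setting of Theorem \ref{th3}, enlarging their regions alone can turn an uncontrollable system into a controllable one.

The following points are not settled here.
\begin{itemize}
\item Under (H1), a jump of $m_1+m_2$ outside $G_0$ is not a covered point. With $\chi_i=\chi_{G_i}$, our theorems therefore require the noisy set and the path to the leader to avoid such jumps. There is no such restriction under (H2).
\item The borderline case, in which the control regions touch without overlapping, is left open. We also do not know whether the path in Theorem \ref{th2} is necessary.
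\item Under (H2) with small $\beta_i$, the Nash equilibrium is not known to be unique. Our theorems then provide one equilibrium that gives $Y(T)=0$.
\item The weight $\rho$ grows like $\exp(M/(T-t)^2)$, rather than the usual $\exp(M/(T-t))$. This comes from the bound $|\gamma'|\ll\gamma^{3/2}$, which lets the reflected weight have a corner at $t=s$. We do not know whether the exponent $2$ is optimal.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{AFGS} F. D. Araruna, E. Fern\'andez-Cara, S. Guerrero and M. C. Santos, New results on the Stackelberg--Nash exact control of linear parabolic equations, \emph{Systems Control Lett.} 104 (2017), 78--85.
\bibitem{AFS} F. D. Araruna, E. Fern\'andez-Cara and M. C. Santos, Stackelberg--Nash exact controllability for linear and semilinear parabolic equations, \emph{ESAIM Control Optim. Calc. Var.} 21 (2015), 835--856.
\bibitem{BBEM} M. Baroun, S. Boulite, A. Elgrou and L. Maniar, Null controllability for stochastic parabolic equations with dynamic boundary conditions, \emph{J. Dyn. Control Syst.} 29 (2023).
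\bibitem{BMO} I. Boutaayamou, L. Maniar and O. Oukdach, Stackelberg--Nash null controllability of heat equation with general dynamic boundary conditions, \emph{Evol. Equ. Control Theory} 11 (2022), 1285--1307.
\bibitem{Da} E. B. Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.
\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.
\bibitem{HP} V. Hern\'andez-Santamar\'ia and L. Peralta, Controllability of the stochastic heat equation with spatially dependent or nonlinear noise, arXiv:2612.04791.
\bibitem{HL} F. Huang and Z. Liu, A counterexample to single-control null controllability of stochastic heat equations, arXiv:2611.34337.
\bibitem{Liu} X. Liu, Global Carleman estimate for stochastic parabolic equations, and its application, \emph{ESAIM Control Optim. Calc. Var.} 20 (2014), 823--839.
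\bibitem{Lu} Q. L\"u, Some results on the controllability of forward stochastic heat equations with control on the drift, \emph{J. Funct. Anal.} 260 (2011), 832--851.
\bibitem{LW} Q. L\"u and Y. Wang, Null controllability of a stochastic parabolic equation with a space-dependent analytic noise coefficient, arXiv:2609.28937.
\bibitem{LW2} Q. L\"u and Y. Wang, Controllability of stochastic evolution equations via samplewise deterministic controllability of random-coefficient evolution equations, arXiv:2611.35354.
\bibitem{MMS} L. Maniar, M. Meyries and R. Schnaubelt, Null controllability for parabolic equations with dynamic boundary conditions, \emph{Evol. Equ. Control Theory} 6 (2017), 381--407; arXiv:1311.0761.
\bibitem{OBEM} O. Oukdach, S. Boulite, A. Elgrou and L. Maniar, Multi-objective control for stochastic parabolic equations with dynamic boundary conditions, arXiv:2405.15730.
\bibitem{OBEM2} O. Oukdach, S. Boulite, A. Elgrou and L. Maniar, Stackelberg--Nash null controllability for stochastic parabolic equations, arXiv:2407.20366.
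\bibitem{TZ} S. Tang and X. Zhang, Null controllability for forward and backward stochastic parabolic equations, \emph{SIAM J. Control Optim.} 48 (2009), 2191--2216.
\bibitem{dT} L. de Teresa, Insensitizing controls for a semilinear heat equation, \emph{Comm. Partial Differential Equations} 25 (2000), 39--72.
\end{thebibliography}
\end{document}
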